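# On the Optimal Use of Real Data in Model-based Value Iteration

Claude

*Autonomous unpublished manuscript*

## Abstract

Dyna-style algorithms learn from a few real transitions and many imaginary ones. For fitted value iteration (FVI) on such a mixture in a deterministic environment, Lai et al. (2021) bound the return discrepancy by a sampling error plus a model error. The model error does not shrink as data accumulate. In this paper, we show that it can instead be *multiplied* by the sampling rate. Our algorithm, spliced FVI, measures the largest residuals on all the data and the remaining residuals on real data alone. With $n$ real states and a value class of pseudo-dimension $d$, a model error of scale $\sigma$ contributes $\tilde O(\sigma(d/n)^{1/p})$ to the $L^p$ return discrepancy, rather than $\tilde O(\sigma)$. The algorithm does not know $\sigma$, and the class may be nonconvex and misspecified. For Bellman-complete classes, we prove a lower bound that matches in all parameters up to logarithms. We also show that the original algorithm misses this rate under every schedule of the real ratio.

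## 1 Introduction

Model-based reinforcement learning saves interaction by training on transitions that a model generates (Sutton, 1990; Janner et al., 2019). These transitions are biased, so one must decide how to combine them with real ones.

Lai et al. (2021) study this question for FVI on $N$ sampled states, where each transition is real with probability $\beta$. With $N_{\rm real}=N|\mathcal A|\beta$ and half-normal model errors of scale $\sigma$, their Theorem 4.1 reads

$$
\begin{aligned}
\|V^*-V^{\pi_K}\|_{p,\rho}\le{}&\frac{2\gamma}{(1-\gamma)^2}C_{\rho,\mu}^{1/p}\,d_{p,\mu}(B\mathcal F,\mathcal F)
+\tilde O\Big(\Big(\frac{\beta|\mathcal A|}{N_{\rm real}}\Big)^{\frac1{2p}}\Big)\\
&+O\Big(\sigma\,\Phi^{-1}\Big(1-\frac{\beta\delta}{8KN_{\rm real}(1-\beta)}\Big)\Big)+O(\gamma^{K/p}V_{\max}).
\end{aligned}\tag{1}
$$

A small $\beta$ reduces the second term and enlarges the third. For fixed $\beta<1$, the third term never vanishes.

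We show that this conflict comes from the regression loss. With another loss and the same numbers of real and imaginary transitions, the two middle terms of (1) become

$$
\tilde O\Big(\big(\beta^{1/p}V_{\max}+K_V\sigma\big)\Big(\frac{d|\mathcal A|}{N_{\rm real}}\Big)^{1/p}\Big).\tag{2}
$$

Here $K_V$ is the Lipschitz constant of the value functions, and horizon and concentrability factors are suppressed as in (1). The first term of (1) is multiplied by a constant that can be taken arbitrarily close to one (Theorem 4.1). We then determine the minimax rate for Bellman-complete classes, including the suppressed factors (Theorem 5.1). Finally, we prove that tuning $\beta$ in the original algorithm cannot achieve it (Proposition 5.1).

## 2 Related Work

The bound (1) builds on Munos and Szepesvári (2008). For real data, faster rates from localization are well known (Chen and Jiang, 2019; Duan et al., 2021). Scherrer and Lesner (2012) save a horizon factor with non-stationary policies, and Xi and Xie (2026) establish the tight horizon dependence of fitted Q-iteration on stochastic offline data. We use localization and non-stationary policies, and claim neither as new. Our subject is the value of imaginary data.

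Methods for using biased data fall roughly into three groups. (i) Pooling methods pay an additive bias (Lazaric and Restelli, 2011; Lai et al., 2021). (ii) Transfer methods estimate the difference between two tasks (Chen et al., 2024), or use an approximate tabular model to eliminate actions (Feng et al., 2019). (iii) Control-variate methods debias a loss computed on surrogate labels (Angelopoulos et al., 2023; Zhu et al., 2023). When the trusted observations are noisy, choosing between pooling and discarding the biased data can already be minimax optimal (Chen et al., 2021). Our gain relies on the deterministic dynamics assumed by Lai et al.

The closest work in spirit is Hemo et al. (2026). They bring control variates to temporal-difference learning, and show that the simulator mismatch enters the gradient variance divided by the real sample size. Our work differs in three ways: (1) their theorem concerns a squared-loss gradient at a fixed parameter, whereas we bound the return of the learned policy for general classes and all $p\ge1$; (2) our loss needs no paired real and imaginary transitions; (3) we prove matching lower bounds.

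The two halves of our loss are the average top-$k$ loss (Fan et al., 2017) and the trimmed loss (Rousseeuw, 1984). Mendelson (2020) uses ratio estimates for level sets to show that a trimmed mean estimates an $L^p$ norm up to an unobservable tail. We borrow that viewpoint, and supply the missing tail from biased data.

## 3 Preliminaries

### 3.1 Reinforcement Learning

The MDP has a state space $\mathcal S$ in a Euclidean space, a finite action set $\mathcal A$, deterministic dynamics $T$, a known reward with $|r|\le r_{\max}$, and a discount $\gamma\in(0,1)$. Put $H=1/(1-\gamma)$ and $V_{\max}=Hr_{\max}$. The Bellman operator is
$$BV(s)=\max_a\{r(s,a)+\gamma V(T(s,a))\}.$$

Fix $p\ge1$, a sampling distribution $\mu$ and an evaluation distribution $\rho$, and write $\|g\|_{p,\mu}^p=\int|g|^pd\mu$. Let $c(m)$ be the supremum of $\|d(\rho T^{\pi_1}\cdots T^{\pi_m})/d\mu\|_\infty$ over sequences of stationary policies. The concentrability coefficients, assumed finite, are
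$$
C_{\rho,\mu}=(1-\gamma)^2\sum_{m\ge1}m\gamma^{m-1}c(m),\qquad
\bar C_{\rho,\mu}=(1-\gamma)\sum_{m\ge1}\gamma^{m-1}c(m).
$$

The class $\mathcal F$ consists of functions bounded in absolute value by $V_{\max}$ and has pseudo-dimension at most $d$, where $d\ge1$. Its inherent Bellman error is
$$\varepsilon_{\mathcal F}=d_{p,\mu}(B\mathcal F,\mathcal F)=\sup_{V\in\mathcal F}\inf_{f\in\mathcal F}\|f-BV\|_{p,\mu}.$$
The class is *complete* if $B\mathcal F\subseteq\mathcal F$. As usual, we assume that minimizers exist and suprema are measurable.

### 3.2 $\beta$-Mixture Fitted Value Iteration

Draw $s_1,\dots,s_N$ independently from $\mu$. For each $i$ and $a$, the successor $s'_{i,a}$ is real with probability $\beta$, and otherwise comes from the model. These choices are independent of the states. Starting from $V_0\in\mathcal F$, the algorithm of Lai et al. fits $V_{k+1}\in\mathcal F$ by $L^p$ regression to the targets
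$$\hat V_k(s_i)=\max_a\{r(s_i,a)+\gamma V_k(s'_{i,a})\}.$$
Like them, we assume that the iterates are $K_V$-Lipschitz. Hence
$$
|\hat V_k(s_i)-BV_k(s_i)|\le Z_i:=\min\Big\{2V_{\max},\,K_V\max_a\|s'_{i,a}-T(s_i,a)\|_2\Big\}.\tag{3}
$$
Their *half-normal assumption* is that the error $\|s'_{i,a}-T(s_i,a)\|_2$ of each imaginary transition has the law of $|\mathcal N(0,\sigma^2)|$. We use it only where stated.

Call a sampled state *real* if all its transitions are real, and label the real states $s_1,\dots,s_n$. The proof of (1) permits any coupling of the real-or-imaginary choices, and so does our upper bound. The natural choice is *state-wise mixing*: a uniformly random set of $\beta N$ states is real, and all other transitions are imaginary. Then $n=N_{\rm real}/|\mathcal A|$. Independent coins for each action would give $\mathbb En=\beta^{|\mathcal A|}N$.

As in (1), $\pi_k$ is greedy for $V_k$ under the true dynamics, with a fixed rule for ties. The non-stationary policy $\bar\pi_K$ plays $\pi_K,\pi_{K-1},\dots,\pi_0$ and then keeps playing $\pi_0$.

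## 4 Analysis of Spliced FVI

A sample of $n$ exact residuals describes their distribution well, except for roughly the largest $d/n$ fraction. We use imaginary data only for that fraction.

For $x\in\mathbb R^M$, let $x^\downarrow(u)$ be the $j$-th largest of $|x_1|,\dots,|x_M|$ when $u\in[\frac{j-1}M,\frac jM)$, and zero when $u\ge1$. For $\alpha\in(0,1]$ and $x\in\mathbb R^N$, define
$$
\|x\|_{(\alpha)}^p=\int_0^\alpha x^\downarrow(u)^p\,du,\qquad
\mathcal L_\alpha(x)^p=\|x\|_{(\alpha)}^p+\int_\alpha^1(x_1,\dots,x_n)^\downarrow(u)^p\,du.
$$
*Spliced FVI* uses one sample for all iterations and sets
$$
V_{k+1}\in\operatorname*{argmin}_{f\in\mathcal F}\ \mathcal L_\alpha\Big(\big(f(s_i)-\hat V_k(s_i)\big)_{i\le N}\Big).
$$
For $\alpha=1$ this is the original update. Given $\delta\in(0,1)$, put
$$\Lambda=6d\log(9N|\mathcal A|)+\log(8/\delta).$$
We first bound the error of one iteration.

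**Lemma 4.1 (Single Iteration Error Bound).** *Let $\eta\in(0,1]$ and $\min\{1,6\Lambda/(\eta^2n)\}\le\alpha\le1$. With probability at least $1-\delta/2$, for all $k$,*
$$
\|V_{k+1}-BV_k\|_{p,\mu}\le\mathcal E:=(1+\eta)^{4/p}\varepsilon_{\mathcal F}+40V_{\max}\Big(\frac{\Lambda}{\eta N}\Big)^{1/p}+8\|Z\|_{(\alpha)}.
$$

*Proof.* See Appendix A.2. ∎

Propagating this error gives our main result.

**Theorem 4.1 (Spliced FVI Bound).** *Take $\eta,\alpha$ as in Lemma 4.1. Let $(\pi,G,C)$ be either $(\pi_K,\,2\gamma H^2,\,C_{\rho,\mu})$ or $(\bar\pi_K,\,2\gamma H,\,\bar C_{\rho,\mu})$. With probability at least $1-\delta$, the following hold.*

*(a) For arbitrary model errors,*
$$
\|V^*-V^\pi\|_{p,\rho}\le GC^{1/p}\Big[(1+\eta)^{4/p}\varepsilon_{\mathcal F}+40V_{\max}\Big(\frac{\Lambda}{\eta N}\Big)^{1/p}+8\|Z\|_{(\alpha)}\Big]+4H\gamma^{K+1}V_{\max}.
$$

*(b) If $\mathcal F$ is complete,*
$$
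\|V^*-V^\pi\|_{p,\rho}\le 8V_{\max}\Big(\frac{GC\Lambda}{\eta N}\Big)^{1/p}+8GC^{1/p}\|Z\|_{(\alpha)}+4H\gamma^{K+1}V_{\max}.
$$

*(c) Under the half-normal assumption, $\max_iZ_i\le\kappa K_V\sigma$, and therefore*
$$
\|Z\|_{(\alpha)}\le\alpha^{1/p}\kappa K_V\sigma,\qquad\text{where }\ \kappa=\Phi^{-1}\Big(\max\Big\{\frac12,\ 1-\frac{\delta}{4N|\mathcal A|(1-\beta)}\Big\}\Big).
$$
*Here $\Phi$ is the standard normal distribution function, so $\kappa\le\sqrt{2\log(4N|\mathcal A|/\delta)}$.*

*Proof.* See Appendix A.3. ∎

**Remark.** State-wise mixing with fixed $\eta$ and the smallest permitted $\alpha$ gives (2). The model term of (1) is multiplied by $\alpha^{1/p}=\tilde O((d|\mathcal A|/N_{\rm real})^{1/p})$. Its effect thus vanishes even if the model never improves and almost all data are imaginary. The choice of $\alpha$ involves neither $\sigma$ nor $K_V$.

The theorem also contains (1), with leading constant exactly one. For $N\ge\Lambda$, take $\alpha=1$ and $\eta=\sqrt{\Lambda/N}$, and use $(1+\eta)^{4/p}\varepsilon_{\mathcal F}\le\varepsilon_{\mathcal F}+30\eta V_{\max}$. If a fresh sample is drawn at each iteration, the same proofs apply with $\delta/K$ in place of $\delta$.

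The event behind (a) and (b) does not involve the model, which may therefore be trained on the same real data. Heavy-tailed errors are also covered: Hölder's inequality gives $\|Z\|_{(\alpha)}\le\alpha^{1/p-1/q}(N^{-1}\sum_iZ_i^q)^{1/q}$ for every $q>p$.

## 5 The Optimal Schedule

### 5.1 Minimax Rate

Fix $\gamma\ge1/2$, $|\mathcal A|\ge2$, $d\ge3$, $C\ge2$ and positive $r_{\max},K_V,\sigma$. Let $\mathfrak P$ be the set of problems in which:

- $\mathcal F$ is complete, has pseudo-dimension at most $d$, and consists of $K_V$-Lipschitz functions;
- $\bar C_{\rho,\mu}\le C$;
- the model error is half-normal with scale $\sigma$ at every state-action pair.

A *learner* knows these parameters and $r,\mathcal F,\mu,\rho$. It sees the environment and the model through the sample. It returns a Markov policy, possibly randomized and time-dependent. Alternatively, it may return value functions whose greedy policies are executed. Define
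$$
\beta_*=\min\Big\{1,\frac{K_V\sigma}{V_{\max}}\Big\}\min\Big\{1,\frac{K_V\sigma}{r_{\max}}\Big\}^{p-1},\qquad
\mathcal R=V_{\max}\Big(\frac{(\beta+\beta_*)\,HCd|\mathcal A|}{N_{\rm real}}\Big)^{1/p}.
$$
Below, $c_0,c_1,c_2$ are positive absolute constants.

**Theorem 5.1 (Minimax Rate).** *Assume state-wise mixing and $N_{\rm real}\ge HCd|\mathcal A|$.*

*(a) Run spliced FVI with $\alpha=\min\{1,6\Lambda/n\}$ for $K\ge H\log N$ iterations. In the loss, use exponent $p$ if $K_V\sigma\le r_{\max}$, and exponent $1$ otherwise. On every problem in $\mathfrak P$, with probability at least $1-\delta$,*
$$\|V^*-V^{\bar\pi_K}\|_{p,\rho}\le c_1(1+\kappa)(\Lambda/d)^{1/p}\,\mathcal R.$$

*(b) For every learner there is a problem in $\mathfrak P$ on which its policy $\pi$ satisfies $\|V^*-V^\pi\|_{p,\rho}\ge c_0\mathcal R$ with probability at least $1/7$.*

*Proof.* See Appendix B.1. ∎

### 5.2 Scheduling the Real Ratio

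The next result shows that changing the loss is necessary.

**Proposition 5.1 (Limit of Plain Mixing).** *Let $|\mathcal A|=2$, $d\ge4$, $C\ge5$, $K\ge H$ and $N_{\rm real}\ge2\max\{HCd,200\}$. Run FVI with $\alpha=1$ and any regression exponent $q\ge1$, using state-wise mixing or independent coins. For every $\beta$ there is a problem in $\mathfrak P$ on which, for either choice $\pi\in\{\pi_K,\bar\pi_K\}$ fixed in advance, with probability at least $1/7$,*
$$
\|V^*-V^\pi\|_{p,\rho}\ge c_2\min\Big\{HK_V\sigma,\ V_{\max}\Big(\frac{HCd|\mathcal A|}{N_{\rm real}}\Big)^{1/p}\Big\}.
$$

*Proof.* See Appendix B.2. ∎

**Remark.** Compare $\beta=1$ with $\beta=\beta_*$ in Theorem 5.1. Up to logarithms, a model multiplies the number of real transitions needed for a small target error by $\beta_*$, and no learner can save more. By Proposition 5.1, once $N_{\rm real}$ is large, plain mixing does no better in the worst case than the real-only rate.

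The real ratio has two roles, and they call for different schedules. As a *sampling ratio* it need not grow: for fixed $\sigma$, the constant $\beta_*$ minimizes $\mathcal R$ within a factor of two for every $N_{\rm real}$. The *weight* on the real-only part of our loss does grow, as $1-\alpha=1-\tilde\Theta(d|\mathcal A|/N_{\rm real})$. In this second sense, our analysis supports the increasing schedule that Lai et al. recommend.

## 6 Conclusion

When imaginary data are used only for the largest residuals, the model error in mixture FVI becomes a factor of the sampling rate. For complete classes the resulting rate is minimax optimal up to logarithms. We do not claim that the coefficient of $\varepsilon_{\mathcal F}$ is optimal. Like (1), our results assume deterministic dynamics, exact greedy steps and exact minimization. The spliced loss can be evaluated by sorting but is generally nonconvex, and we have not tested it in deep model-based algorithms.

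## Appendix A: Proofs for Section 4

Condition on which transitions are real. Write
$$D=2V_{\max},\qquad\zeta=D/N,\qquad b_M=3\Lambda/(\eta M).$$
Let $\mu_M$ be the empirical measure of $s_1,\dots,s_M$. Let $\mathcal H=\{|f-BV|:f,V\in\mathcal F\}$, whose members take values in $[0,D]$. We use one result from the literature.

**Proposition A.1 (Haussler, 1995, Corollary 3).** *Let a class have pseudo-dimension at most $d$ and values in an interval of length $D$. On any finite sequence of points, and for $0<\epsilon\le D$, it has an $\epsilon$-cover in average absolute distance with at most $e(d+1)(2eD/\epsilon)^d$ elements, all from the class.*

### A.1 Ratio Estimates

The next lemma is a relative deviation bound in the style of Haussler (1992). We prove it by offset symmetrization (see Liang et al., 2015).

**Lemma A.1.** *Fix $1\le M\le N$. With probability at least $1-\delta/4$, for all $h\in\mathcal H$ and $t\ge0$,*
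$$
\mu(h>t+\zeta)\le(1+\eta)\mu_M(h>t)+b_M,\qquad
\mu_M(h>t+\zeta)\le(1+\eta)\mu(h>t)+b_M.
$$

*Proof.* The case $t>D$ is trivial. For $h=|f-BV|$ and $t\in[0,D]$, let $\phi=\min\{1,(h-t)_+/\zeta\}$, so that
$$\mathbf 1\{h>t+\zeta\}\le\phi\le\mathbf 1\{h>t\}.\tag{4}$$
Two such functions satisfy
$$\zeta|\phi-\tilde\phi|(s)\le|f-\tilde f|(s)+\sum_a|V-\tilde V|(T(s,a))+|t-\tilde t|.$$
Given $2M$ points, cover $\mathcal F$ on them at radius $D/(6N^2)$. Cover $\mathcal F$ on their $2M|\mathcal A|$ true successors at radius $D/(6N^2|\mathcal A|)$. Cover $[0,D]$ at radius $D/(6N^2)$. Every $\phi$ is then approximated with total absolute error at most $1$ over the $2M$ points. The number of approximants is at most
$$\mathcal N=3N^2e^2(d+1)^2(12eN^2|\mathcal A|)^{2d},$$
and $d+1\le2^d$ gives $e\mathcal N\le(9N|\mathcal A|)^{6d}$.

Let $Y$ be either $M\sup_\phi(\mu\phi-(1+\eta)\mu_M\phi)$ or $M\sup_\phi(\mu_M\phi-(1+\eta)\mu\phi)$. Let $\phi_i,\phi_i'$ be the values of $\phi$ on two independent samples, and let $\epsilon_i$ be independent uniform signs. Jensen's inequality and random swaps between the samples give
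$$
\mathbb Ee^{\eta Y/3}\le\mathbb E\sup_\phi\exp\Big(\frac\eta3\sum_{i\le M}\Big[\epsilon_i\big(1+\tfrac\eta2\big)(\phi_i'-\phi_i)-\tfrac\eta2(\phi_i'+\phi_i)\Big]\Big).
$$
Passing to an approximant changes the sum by at most $2$. For a fixed approximant, the expectation over the signs is at most
$$\exp\Big(\sum_i\Big[\tfrac{\eta^2}8(\phi_i'-\phi_i)^2-\tfrac{\eta^2}6(\phi_i'+\phi_i)\Big]\Big)\le1.$$
Thus $\mathbb Ee^{\eta Y/3}\le e\mathcal N$, and Markov's inequality gives $\mathbb P(Y>3\Lambda/\eta)\le\delta/8$. Apply this to both choices of $Y$ and use (4). ∎

### A.2 Proof of Lemma 4.1

Work on the event of Lemma A.1 for $M=N$ and, if $\alpha<1$, also for $M=n$. It has probability at least $1-\delta/2$. Put $\lambda=(1+\eta)^2\le4$ and $b=b_N$.

**Step 1: quantiles.** For $h\in\mathcal H$ and a probability measure $\nu$, let $h_\nu(u)=\inf\{t\ge0:\nu(h>t)\le u\}$. Then $h_{\mu_M}=(h(s_1),\dots,h(s_M))^\downarrow$. Substituting $t=h_{\mu_M}(u)$ and $t=h_\mu(u)$ in Lemma A.1 gives, for $u\ge0$,
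$$
h_\mu\big((1+\eta)u+b_M\big)\le h_{\mu_M}(u)+\zeta,\qquad
h_{\mu_M}\big((1+\eta)u+b_M\big)\le h_\mu(u)+\zeta.\tag{5}
$$
Let $h^\diamond$ equal $h_{\mu_N}$ on $[0,\alpha)$, $h_{\mu_n}$ on $[\alpha,1)$, and zero afterwards. Its $L^p$ norm is $\mathcal L_\alpha(h):=\mathcal L_\alpha((h(s_i))_{i\le N})$. We claim that
$$
h_\mu(\lambda u+b)\le h^\diamond(u)+\zeta,\qquad h^\diamond(\lambda u+b)\le h_\mu(u)+\zeta.\tag{6}
$$
If $\alpha=1$, or if the argument of $h^\diamond$ is below $\alpha$, this follows from (5) with $M=N$, because quantile functions are nonincreasing.

In the remaining cases $b_n\le\eta\alpha/2$, and we use (5) with $M=n$. For the first inequality, $u\ge\alpha$ implies $(1+\eta)u+b_n\le\lambda u$. For the second, $v=\lambda u+b\ge\alpha$ implies
$$v-b_n\ge(1-\eta/2)v\ge v/(1+\eta)\ge(1+\eta)u.$$
This proves (6).

**Step 2: norms.** Bound $h^\diamond$ by $D$ on $[0,b)$. Changing variables in (6) and applying Minkowski's inequality yields
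$$
\mathcal L_\alpha(h)\le\lambda^{1/p}\|h\|_{p,\mu}+\zeta+Db^{1/p},\qquad
\Big(\int_b^\infty h_\mu(u)^pdu\Big)^{1/p}\le\lambda^{1/p}\mathcal L_\alpha(h)+\zeta.\tag{7}
$$
Suppose $b<1$. Define $w:\mathcal S\to[0,1]$ to be $1$ on $\{h>h_\mu(b)\}$ and $0$ on $\{h<h_\mu(b)\}$. On the remaining set, give it the constant value for which $\int w\,d\mu=b$. Then
$$\int(1-w)^ph^pd\mu\le\int(1-w)h^pd\mu=\int_b^1h_\mu(u)^pdu.$$
If $b\ge1$, take $w=1$. In both cases, $h'=(1-w)h$ and $h''=wh$ satisfy
$$
h=h'+h'',\quad\|h'\|_{p,\mu}\le\lambda^{1/p}\mathcal L_\alpha(h)+\zeta,\quad0\le h''\le D,\quad\|h''\|_{1,\mu}\le Db.\tag{8}
$$
In particular, $\|h''\|_{p,\mu}\le Db^{1/p}$.

**Step 3: model error.** We have
$$\|x\|_{(\alpha)}=\max\Big\{\Big(\frac1N\sum_iw_i|x_i|^p\Big)^{1/p}:0\le w_i\le1,\ \sum_iw_i=\alpha N\Big\}.$$
So $\|\cdot\|_{(\alpha)}$ is a norm, and it is monotone in each $|x_i|$. The vectors $(f(s_i)-\hat V_k(s_i))_i$ and $(f(s_i)-BV_k(s_i))_i$ agree for $i\le n$. By (3), they differ by at most $Z_i$ elsewhere. Their $\mathcal L_\alpha$ values therefore differ by at most $\|Z\|_{(\alpha)}$.

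Put $h_k=|V_{k+1}-BV_k|\in\mathcal H$. Since $V_{k+1}$ minimizes the loss,
$$
\mathcal L_\alpha(h_k)\le\inf_{f\in\mathcal F}\mathcal L_\alpha(|f-BV_k|)+2\|Z\|_{(\alpha)}.\tag{9}
$$
Combining (8), (9) and the first inequality of (7) gives
$$\|h_k\|_{p,\mu}\le\lambda^{2/p}\varepsilon_{\mathcal F}+8\|Z\|_{(\alpha)}+5(\zeta+Db^{1/p}).$$
Finally, $\zeta+Db^{1/p}\le4D(\Lambda/(\eta N))^{1/p}$. ∎

### A.3 Proof of Theorem 4.1

We first recall the propagation arguments of Munos and Szepesvári (2008) and Scherrer and Lesner (2012), in the pointwise form that we need.

Let $P_kg(s)=g(T(s,\pi_k(s)))$, and define $P_*$ likewise for an optimal policy. Greediness gives
$$\gamma P_k(V^*-V_k)\le V^*-BV_k\le\gamma P_*(V^*-V_k).$$
By induction, $-U'\le V^*-V_K\le U$, where
$$
U=\sum_{k<K}(\gamma P_*)^{K-1-k}h_k+\gamma^KD,\qquad
U'=\sum_{k<K}\gamma^{K-1-k}P_{K-1}\cdots P_{k+1}h_k+\gamma^KD.
$$
The identity $V^*-V^{\pi_K}=(V^*-BV_K)+\gamma P_K(V_K-V^*)+\gamma P_K(V^*-V^{\pi_K})$ now gives
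$$V^*-V^{\pi_K}\le\sum_{t\ge0}(\gamma P_K)^t(\gamma P_*U+\gamma P_KU').$$

For the non-stationary policy, let $W_0=V^{\pi_0}$ and $W_{k+1}=V^{\bar\pi_k}$. Then $V_{k+1}-W_{k+1}\le h_k+\gamma P_k(V_k-W_k)$, so $V_K-W_K\le U'$. Hence
$$V^*-V^{\bar\pi_K}=(V^*-BV_K)+\gamma P_K(V_K-W_K)\le\gamma P_*U+\gamma P_KU'.$$

In both cases,
$$0\le V^*-V^\pi\le S[h]+4H\gamma^{K+1}V_{\max},$$
where $S$ is linear in $(h_k)_{k<K}$. Each term of $S[h]$ is $\gamma^m$ times a product of $m\ge1$ transition operators applied to some $h_k$. For each $m$ there are at most $2m$ such terms for $\pi_K$, and at most two for $\bar\pi_K$. The coefficients thus sum to at most $G$. When weighted by $c(m)$, they sum to at most $GC$. By Hölder's inequality, for nonnegative $g_k$ and $q\ge1$,
$$\|S[g]\|_{q,\rho}\le GC^{1/q}\max_k\|g_k\|_{q,\mu}.\tag{10}$$

**(a)** Apply (10) with $q=p$ and Lemma 4.1.

**(b)** Taking $f=BV_k$ in (9) shows that the decomposition (8) of $h_k$ has $\|h_k'\|_{p,\mu}\le8\|Z\|_{(\alpha)}+D/N$. Since $V^*-V^\pi\le D$,
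$$V^*-V^\pi\le S[h']+\min\{D,S[h'']\}+4H\gamma^{K+1}V_{\max}.$$
Apply (10) with $q=p$ to the first term. For the second, (10) with $q=1$ gives
$$\|\min\{D,S[h'']\}\|_{p,\rho}\le D^{1-1/p}\|S[h'']\|_{1,\rho}^{1/p}\le D(GCb)^{1/p}.$$
If $G\le N$, then $GC^{1/p}D/N\le D(GC/N)^{1/p}$, and adding the terms proves (b). If $G>N$, the claimed bound exceeds $D$ because $C\ge1$, so it holds trivially.

**(c)** The expected number of imaginary transitions with error above $\kappa\sigma$ is $2N|\mathcal A|(1-\beta)(1-\Phi(\kappa))\le\delta/2$. A union bound with the event of Lemma 4.1 completes the proof. ∎

## Appendix B: Proofs for Section 5

### B.1 Proof of Theorem 5.1

Let $\tau_0=\min\{K_V\sigma,V_{\max}\}$ and
$$\Psi(\tau,M)=\min\{H\tau,V_{\max}\}^{1-1/p}\,(\tau HCd/M)^{1/p}.$$
Then $\mathcal R^p=\Psi(\tau_0,n)^p+\Psi(V_{\max},N)^p$, and $N\ge n\ge HCd$.

**Part (a).** Use Theorem 4.1(b,c) with $\eta=1$ and $G\le2H$. The iteration term is at most $4HV_{\max}/N$.

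If $K_V\sigma\le r_{\max}$, then $\Psi(\tau_0,n)=HK_V\sigma(Cd/n)^{1/p}$ and $\Psi(V_{\max},N)=V_{\max}(HCd/N)^{1/p}$. The claim follows directly.

Otherwise $H\tau_0\ge V_{\max}$. Since $Z_i\le(2+\kappa)\tau_0$, the theorem with exponent $1$ gives
$$\|V^*-V^{\bar\pi_K}\|_{1,\rho}=O\big((1+\kappa)HC\Lambda\,(\tau_0/n+V_{\max}/N)\big).$$
Conclude with $\|g\|_{p,\rho}^p\le D^{p-1}\|g\|_{1,\rho}$, which holds for $0\le g\le D$.

**Part (b).** It suffices to prove a lower bound of order $\Psi(\tau,M)$ in two cases and take the larger. Case I has $(\tau,M)=(\tau_0,n)$, and Case II has $(\tau,M)=(V_{\max},N)$. Set
$$
J=\lfloor d/3\rfloor,\quad\ell=\max\{1,\lfloor\tau/r_{\max}\rfloor\},\quad L=\ell+2,\quad r_0=\tfrac12\min\{\tau,r_{\max}\},\quad g=\frac{\tau}{2K_V}.
$$
Then $\ell\le H$, $J\ge d/5$, $JL\le M/C$ and $\tau/4\le r_0\ell\le K_Vg$.

**Environments.** There is a node $o$, and there are $J$ loops. Loop $j$ has nodes $x_j,y_{j,1},y_{j,2},z_{j,1},\dots,z_{j,\ell}$. Each node is a plane with coordinates $(v,v')$. The planes are parallel in $\mathbb R^3$ and at least $V_{\max}/K_V$ apart. We write $(\text{node},v)$ for a point with $v'=0$. For $\theta\in\{1,2\}^J$, the transitions are as follows.

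- From $o$, all actions lead to $(o,0)$.
- From $x_j$, action 1 leads to $(y_{j,1},0)$, and all other actions lead to $(y_{j,2},0)$.
- From $y_{j,i}$, all actions lead to $(z_{j,1},g)$ if $i=\theta_j$, and to $(z_{j,1},0)$ otherwise.
- From a point of $z_{j,i}$ with first coordinate $v$, all actions lead to $(z_{j,i+1},v)$ if $i<\ell$, and to $(x_j,0)$ if $i=\ell$.

The reward is $r_0\chi(v)$ on the $z$-planes, where $\chi(v)=\min\{1,v_+/g\}$. It is zero elsewhere.

**Value class.** Let $B_\theta$ be the Bellman operator of environment $\theta$, and let
$$\mathcal F=\{B_\theta^k0:\theta\in\{1,2\}^J,\ k\ge0\}.$$
By symmetry, changing $\theta_j$ alters $B_\theta^k0$ only by exchanging its two constant values on $y_{j,1}$ and $y_{j,2}$. Each Bellman operator reads these values only through their maximum. Hence $B_{\theta'}B_\theta^k0=B_{\theta'}^{k+1}0$, and $\mathcal F$ is complete in every environment.

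Members of $\mathcal F$ take values in $[0,V_{\max}]$. They are $(r_0\ell/g)$-Lipschitz on each $z$-plane and constant on every other plane. They are therefore $K_V$-Lipschitz.

For fixed $\theta$, the function $B_\theta^k0$ is nondecreasing in $k$. These functions thus produce at most $q+1$ sign patterns on $q$ points with given thresholds. Shattering $q$ points requires $2^q\le2^J(q+1)$, which forces $q\le3J\le d$.

**Distributions.** Each loop has $2L-1$ *core states*: $(x_j,0)$, the $(y_{j,i},0)$, the $(z_{j,i},0)$ and the $(z_{j,i},g)$. Let $\mu$ give mass $1/(4M)$ to each. Each loop also has $L$ *start states*: $(x_j,0)$, $(y_{j,1},0)$ and the $(z_{j,i},0)$. Let $\rho$ give mass $C/(4M)$ to each. Both distributions put their remaining mass, at least $3/4$, on $(o,0)$.

Every action advances by one of the $L$ positions around a loop, and there is one start state per position. So no core state ever carries more than $C/(4M)$. Thus $c(m)\le C$ for all $m$.

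**Model.** All model draws are independent. In Case II, the model adds $\mathcal N(0,\sigma^2)$ noise to the $v'$-coordinate of the true successor. In Case I it does the same, except from the $y$-planes. From these it draws a point of $z_{j,1}$ from a law $Q$ that does not depend on $\theta$. The distance from this point to *each* of the two possible successors must be exactly half-normal.

To construct $Q$, shift coordinates so that the two successors are $(\pm u,0)$, where $u=g/2\le\sigma/4$. Let $\psi$ be the half-normal density. On the segment $\{|v|<2u,\ v'=0\}$, place density $\frac12\psi\big(\big||v|-u\big|\big)$. Parametrize the half-line $\{v=0,\ v'\ge0\}$ by the common distance $\xi\ge u$ to the two successors, and place on it the density
$$\psi(\xi)-\tfrac12\psi(|\xi-2u|)\,\mathbf 1\{\xi<3u\}.$$
This is nonnegative because $\psi(3u)/\psi(0)\ge e^{-9/32}>1/2$.

Consider the distance $\xi$ to $(u,0)$. The right half of the segment contributes density $\psi(\xi)$ on $(0,u)$. The left half contributes $\frac12\psi(|\xi-2u|)$ on $(u,3u)$. Together with the half-line, the total density is exactly $\psi$. Thus $Q$ is a probability law with the required distance distribution, and by symmetry the same holds for $(-u,0)$. All the problems constructed therefore lie in $\mathfrak P$, and they share $r,\mathcal F,\mu,\rho$.

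**Loss.** Draw $\theta$ uniformly. Let $E_j$ be the event that none of $s_1,\dots,s_M$ lies in $y_{j,1}$ or $y_{j,2}$. Then $\mathbb P(E_j)=(1-\frac1{2M})^M\ge\frac12$.

In both cases, conditionally on $E_j$, the data and the learner's output are independent of $\theta_j$. So are the action probabilities at $(x_j,0)$ at all times. This includes greedy policies, because the transitions out of $x_j$ do not depend on $\theta$.

From a start state in loop $j$, every policy visits $x_j$ at times $t_0,t_0+L,\dots$, where $t_0\le L-1$. Taking the wrong branch at time $t$ costs $\gamma^{t+2}r_0H(1-\gamma^\ell)$. Each branch is wrong for exactly one value of $\theta_j$. For fixed action probabilities, the losses under the two values therefore sum to
$$
\gamma^{t_0+2}r_0H\,\frac{1-\gamma^\ell}{1-\gamma^L}\ge\gamma^{\ell+3}r_0H\,\frac\ell L\ge\frac{r_0H}{96}.
$$
Here we used $\gamma^\ell\ge\gamma^H\ge1/4$, $\gamma^3\ge1/8$ and $\ell/L\ge1/3$.

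Each start state thus has loss at least $r_0H/192$ with probability at least $1/4$. The fraction of start states with such a loss lies in $[0,1]$ and has mean at least $1/4$. It is therefore at least $1/8$ with probability at least $1/7$. On that event,
$$
\|V^*-V^\pi\|_{p,\rho}\ge\frac{r_0H}{192}\Big(\frac{CJL}{32M}\Big)^{1/p}
\ge\frac{(r_0H)^{1-1/p}}{192}\Big(\frac{\tau HCd}{640M}\Big)^{1/p}.
$$
Since $r_0H=\frac12\min\{H\tau,V_{\max}\}$, this is at least an absolute constant times $\Psi(\tau,M)$. By averaging, the event has probability at least $1/7$ for some fixed $\theta$. ∎

### B.2 Proof of Proposition 5.1

Case II above does not use the mixing rule. If $\beta>1/12$, it proves the claim, because $\Psi(V_{\max},N)=V_{\max}(\beta HCd|\mathcal A|/N_{\rm real})^{1/p}$.

Suppose $\beta\le1/12$. Use a single loop $x,y_1,y_2,z$ with
$$\ell=1,\qquad\theta=1,\qquad r_0=\min\{K_V\sigma,r_{\max}\}/20,\qquad g=r_0/K_V\le\sigma/20.$$
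Let $\mathcal F$ contain the functions that equal arbitrary constants in $[0,V_{\max}]$ on $x,y_1,y_2$, and equal $a_z+r_0\chi(v)$ on $z$ for some $a_z\in[0,\gamma V_{\max}]$. This class is complete and $K_V$-Lipschitz, and has pseudo-dimension at most $4$. Let $\mu$ be uniform on the five core states and let $\rho$ be the point mass at $(x,0)$. Then $c(m)\le5$.

The model draws an independent half-normal $\xi$ for each transition. It shifts the successor's $v$-coordinate by $-\xi$ from $y_1$, and by $+\xi$ from $y_2$. From the other planes it shifts $v'$ by $\xi$.

Call a sample at $y_i$ *flipped* if both its transitions are imaginary with $\xi\ge g$. Since $\mathbb P(\xi<g)\le0.04$, such a sample is flipped with probability at least $1-2(\frac1{12}+0.04)>\frac34$.

Fix $i$. Give each sample the score $+1$ if it is at $y_i$ and flipped, $-1$ if it is at $y_i$ and not flipped, and $0$ otherwise. The scores are independent, after conditioning on the real set in the state-wise case. Their average has mean at least $1/10$. By Hoeffding's inequality, flipped samples form a strict majority at both $y_1$ and $y_2$ with probability at least $1-2e^{-N/200}\ge1/7$. Work on this event.

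At any iteration, all targets at $y_1$ and $y_2$ lie in $[\gamma a_z,\gamma(a_z+r_0)]$, where $a_z$ belongs to the current iterate. Flipped targets equal the lower endpoint at $y_1$ and the upper endpoint at $y_2$. The regression separates over the planes.

The objective for $y_1$ is convex. Its left derivative at the midpoint of the interval is at least $q(\gamma r_0/2)^{q-1}$ times the sum of the scores, which is positive. Every minimizer therefore lies strictly below the midpoint. Likewise, every minimizer for $y_2$ lies strictly above it.

Hence every $\pi_k$ with $k\ge1$ takes the wrong branch at $x$. Both $\pi_K$ and $\bar\pi_K$ lose at least
$$
(1-\gamma^K)\frac{\gamma^2r_0}{1-\gamma^3}\ge\frac{Hr_0}{24}=\frac{\min\{HK_V\sigma,V_{\max}\}}{480}.
$$
Since $N_{\rm real}\ge HCd|\mathcal A|$, this implies the claim. ∎
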